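# A short proof of the structure-constraint theorem for the functions represented by a tree network

Claude

*Autonomous unpublished manuscript*

**Abstract** Recovering the wiring of a system from its input-output behaviour requires a link between network topology and observable quantities. For tree networks whose node functions are strictly monotonic with bounded second derivatives, Schuppert's Structure-Constraint Theorem supplies such a link. A differential equation in three inputs holds for all functions represented by the tree exactly when the paths of the first two inputs merge before they meet the third. We prove this by inspecting a single node, using the classical chain-rule argument for one implication and an explicit network for the other. The equivalence is false if "all functions" is replaced by one arbitrary represented function. For node functions with continuous second derivatives, we show that it does hold for every individual network satisfying an explicit non-degeneracy condition, and for an open dense set of networks.

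## 1 Introduction

In many biomedical experiments the inputs and the final response of a system can be measured, while its intermediate signals cannot. Schuppert [1] proposed to recover the topology of such a system from differential equations satisfied by the response. For trees, the method rests on the Structure-Constraint Theorem [1, Theorem 1], which matches one equation to one topological condition for each triplet of inputs.

The implication from topology to equation has a long history. The underlying test, that a ratio of two partial derivatives is independent of a third variable, goes back at least to Leontief [2]; see also Buck [3]. The shortest proof we know freezes all but three variables and applies the chain rule. It is given by Farhoodi, Filom, Jones and Kording [4] for binary trees and in [5] for general trees. We use that argument and claim no novelty for it. The proof in [1] instead splits three paths into nine pieces and cancels products of derivatives, although strict monotonicity allows these derivatives to vanish.

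The implication from equation to topology is asserted in one sentence in [1], and we have not found a complete proof of it elsewhere. The converses in [4, 5] answer a different question: under non-vanishing conditions, they construct a local representation of a function that satisfies all the equations of a prescribed tree. A closer analogue is the recovery of a binary tree from its set of Boolean functions in [4]. Both papers also use explicit functions violating an equation to rule out a representation. We build such a function on the given tree, using sums and one sine term. The resulting proof of the equivalence needs no decomposition of paths, no division, no induction and no representation theorem.

The statement in [1] leaves one quantifier implicit. The discussion preceding it concerns all functions that the network can represent, and we prove the theorem in that sense, for arbitrary trees and under the original hypotheses. For one arbitrary function the statement is false, as we show by example.

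We first fix the notation and prove the theorem (Sections 2 and 3). We then give conditions under which a single function suffices, as reconstruction from data requires (Section 4). That section is a supplement and is not used in the main proof.

## 2 Hierarchical functional networks with tree structure

A *tree structure* $S$ is a finite rooted tree whose edges are directed towards the output node. Its leaves are the variables $x_1,\dots,x_n$, each occurring once. The other vertices are called *nodes* and may have any positive number of inputs. The vector $x$ ranges over a fixed nonempty open box $\Omega\subseteq\mathbb R^n$.

A *network on $S$* assigns to each node a real function of its inputs. As in [1], the node functions are twice differentiable, have bounded second derivatives, and are strictly monotonic in each argument. So that they can be composed, each edge carries an open interval, possibly $\mathbb R$, and each node maps the product of its input intervals into its output interval. The composite is the *output* $y:\Omega\to\mathbb R$.

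Subscripts on functions denote partial derivatives, with $y_{ik}=\partial_k y_i$. We put

$$D_{ijk}(y)=y_i\,y_{jk}-y_j\,y_{ik}.$$

**Definition 1** A variable *feeds* a node if its path to the output passes through that node. For $i\ne j$, the *root* $T_{ij}$ is the first node common to the paths of $x_i$ and $x_j$. The *rank* $\mathrm{Rg}$ of a node is its distance from the output.

## 3 First step: the constraints of a tree structure

**Theorem 1 (Structure-Constraint Theorem)** *For every tree structure $S$ and all distinct $i,j,k$, the following are equivalent:*

(i) *$D_{ijk}(y)=0$ on $\Omega$ for the output $y$ of every network on $S$;*

(ii) *$\mathrm{Rg}(T_{ij})>\mathrm{Rg}(T_{ik})$ and $\mathrm{Rg}(T_{ij})>\mathrm{Rg}(T_{jk})$.*

*Proof* Put $T=T_{ij}$. The path of $x_k$ shares with the path of $x_i$ exactly the nodes from $T_{ik}$ onwards. So it misses $T$ precisely when $\mathrm{Rg}(T)>\mathrm{Rg}(T_{ik})$, and likewise with $j$ in place of $i$. Thus (ii) says that *$x_k$ does not feed $T$*.

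Suppose that $x_k$ does not feed $T$. With the other variables frozen, $y=g(u(x_i,x_j),x_k)$, where $u$ is the output of $T$. The vectors

$$(y_i,y_j)=g_u\cdot(u_i,u_j),\qquad (y_{ik},y_{jk})=g_{uk}\cdot(u_i,u_j)$$

are multiples of one vector, so their determinant $D_{ijk}(y)$ is zero.

Suppose that $x_k$ feeds $T$. The variables $x_i$ and $x_j$ enter $T$ on different edges. Exchanging $i$ and $j$ only changes the sign of $D_{ijk}$, so we may assume that $x_k$ does not enter on the edge of $x_j$. Let $w$ be the input of $T$ on that edge, and let $s$ be the sum of its other inputs. Let $T$ compute $w+2s+\sin s$, and let every other node add its inputs. These functions are defined everywhere, with first derivatives at least $1$ and bounded second derivatives. Now $s$ is a sum of variables that includes $x_i$ and $x_k$ but not $x_j$, and

$$y=2s+\sin s+(\text{the sum of the remaining variables}).$$

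Hence $y_j=1$, $y_{jk}=0$ and $y_{ik}=-\sin s$. So $D_{ijk}(y)=\sin s$, which does not vanish identically on $\Omega$. ∎

**Notes**

a. The word "every" in (i) cannot be dropped. If all nodes add their inputs, then all $D_{ijk}(y)$ vanish, whatever the tree. This exceptional role of additivity is familiar from separability theory [6].

b. One equation for one function does not even imply (ii) in some other tree representing that function. On $(0,\infty)^4$, the function

$$y=x_2+x_4(x_1+x_3)$$

is the output of a network, and

$$D_{123}(y)=0,\qquad D_{124}(y)=D_{423}(y)=-1.$$

By Theorem 1, in any tree representing $y$, the variable $x_4$ feeds $T_{12}$ and $x_3$ feeds $T_{42}$. Since both $x_4$ and $x_2$ feed $T_{12}$, the node $T_{42}$ equals $T_{12}$ or lies upstream of it. So $x_3$ feeds $T_{12}$, and (ii) fails for $(1,2,3)$.

## 4 Second step: the constraints of a single network

In this section the node functions are also assumed to have continuous second derivatives. We fix $S$ and the edge intervals. Networks converge when their node functions converge uniformly together with their first and second derivatives.

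**Definition 2** A network is *faithful* if, for all distinct $i,j,k$, its output satisfies $D_{ijk}(y)\equiv0$ exactly when (ii) holds.

A node with function $f(z_1,\dots,z_m)$ is *degenerate* if, on the set of inputs it receives as $x$ ranges over $\Omega$, one of the following holds:

- $D_{abc}(f)\equiv0$ for some distinct $a,b,c$;
- for some $a\ne b$, the quotient $D_{aba}(f)/(f_af_b)$, where defined, depends on $z_a$ alone.

**Theorem 2 (Faithful networks)** *Among the networks on $S$ with twice continuously differentiable node functions:*

(a) *every network without a degenerate node is faithful;*

(b) *the faithful networks form an open dense set.*

**Remark** For $f=z_1+z_2+\frac12\sin z_1\sin z_2$, the quotient $D_{121}(f)/(f_1f_2)$ equals $\frac12\cos z_2$ at $z_1=0$. By symmetry and (a), placing $f$ at every node of a binary tree gives a faithful network on $\mathbb R^n$. Part (b) follows the usual principle, also used in [5], that non-vanishing conditions are generic.

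*Proof* By Theorem 1 we need only consider triplets for which $x_k$ feeds $T=T_{ij}$. Let $f$ be the function at $T$, and let $x_i,x_j,x_k$ enter through its arguments $z_a,z_b,z_c$. As before, $a\ne b$ and we may assume $c\ne b$. Write $A,B,C$ for these arguments as functions of $x$, and $\lambda$ for the derivative of $y$ with respect to the output of $T$. Then

$$y_i=\lambda f_aA_i,\qquad y_j=\lambda f_bB_j,\qquad y_k=\lambda f_cC_k. \tag{1}$$

Differentiate the first two expressions with respect to $x_k$. In $D_{ijk}(y)$ the terms containing $\lambda_k$ cancel, and $B_{jk}=0$, so

$$D_{ijk}(y)=\lambda^2B_j\,\bigl[A_iC_k\,D_{abc}(f)-f_af_b\,A_{ik}\bigr]. \tag{2}$$

Call a point *regular* if no first derivative of $y$ vanishes there. Since $y$ is continuously differentiable and strictly monotonic in each variable, the regular points form an open dense subset of $\Omega$. At such a point all factors in (1) are nonzero. So is every first derivative of $f$, since each is a factor of some $y_l$.

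(a) Suppose $D_{ijk}(y)\equiv0$. The bracket in (2) vanishes at regular points, and hence everywhere by continuity. If $c\ne a$, then $A_{ik}=0$. So $D_{abc}(f)$ vanishes at regular points, hence everywhere, and $T$ is degenerate.

If $c=a$, write $x=(\xi,\eta)$, where $\xi$ collects the variables entering through $z_a$. Then

$$\frac{D_{aba}(f)}{f_af_b}=\frac{A_{ik}}{A_iA_k}(\xi) \tag{3}$$

wherever both denominators are nonzero. Take two input vectors of $T$ with the same $z_a$ and with $f_af_b\neq0$. Since $z_a$ depends only on $\xi$ and the other arguments only on $\eta$, these vectors arise from points $(\xi,\eta)$ and $(\xi,\eta')$. Approximate $\xi$ by points where $A_iA_k\ne0$. In the limit, (3) shows that the left-hand quotient has the same value at both vectors. Again $T$ is degenerate.

(b) There are finitely many triplets, so it suffices to show that $D_{ijk}(y)\not\equiv0$ is an open dense condition for the present one. It is open because the value of $D_{ijk}(y)$ at a fixed point depends continuously on the network.

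For density, take any network and a regular point $p$, and let $z^0$ be the input vector of $T$ at $p$. Choose a compact neighbourhood of $z^0$ in the domain of $f$ on which no first derivative of $f$ vanishes. Choose a smooth function $h$ supported in this neighbourhood such that

$$h(z)=(z_b-z_b^0)(z_c-z_c^0)\quad\text{near }z^0.$$

For small $t$, the first derivatives of $f+th$ have the same signs as those of $f$, its second derivatives are bounded, and its values stay in the output interval. So replacing $f$ by $f+th$ gives a network, which tends to the original one as $t\to0$.

At $z^0$ this replacement adds $t$ to $f_{bc}$. It leaves $f$, its first derivatives and $f_{ac}$ unchanged. By (2), it adds $t\,\lambda^2f_aA_iB_jC_k$ to $D_{ijk}(y)(p)$. The coefficient of $t$ is nonzero, so the new value vanishes for at most one $t$. ∎

For a faithful network, the recursive reconstruction in [1] reduces to two steps. The passage from triplets to trees is classical [7].

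**Algorithm 1** Reconstruction from the output of a faithful network:

i. For each pair $i\ne j$, form $L_{ij}=\{i,j\}\cup\{k\notin\{i,j\}:D_{ijk}(y)\not\equiv0\}$.

ii. Order the distinct sets $L_{ij}$, together with the singletons, by inclusion.

**Notes**

a. By faithfulness, $L_{ij}$ indexes the variables feeding $T_{ij}$. Every node with at least two inputs is some $T_{ij}$, and one such node lies upstream of another exactly when its set is strictly contained in the other's. The algorithm therefore returns $S$ with its one-input nodes suppressed.

b. One-input nodes cannot be recovered in general, since inserting an identity node does not change $y$.

## 5 Conclusion

The rank condition of the Structure-Constraint Theorem says that $x_k$ does not feed the node where $x_i$ and $x_j$ meet. If it does not, the chain rule gives the differential equation for every network on the tree. If it does, one sine term at that node violates the equation. For an individual network the equivalence can fail, but with continuous second derivatives it holds whenever no node is degenerate, and it holds generically. These results concern exact derivatives and do not address their estimation from noisy data.
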